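\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Losses in priority queues with many classes]
{Losses under heavy load in priority queues with many classes and proportional buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a single-server system with autonomous service and $\ell$ priority classes. Each class has its own large finite buffer, proportional in size to its arrival rate. The total memory is $B$, and $\ell$ may grow with $B$. For randomly split renewal input with finite variance and exponential batch service, we find the loss probabilities under heavy load up to an error $o(B^{-1/2})$. If every buffer is $o(\sqrt B)$, the answer is one function in closed form. At load one the loss probability is then asymptotic to $\sigma(2\mathrm e^{1+\gamma}B)^{-1/2}$, where $\sigma^2$ is the variance parameter and $\gamma$ is Euler's constant. The result extends to stationary traffic having a L\'evy limit of unbounded variation without negative jumps, under regularity conditions on the individual classes. Under a bound on the burstiness of the classes, the same function is an asymptotic upper bound for the losses of every non-idling discipline.
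\end{abstract}
\maketitle

\section{Introduction}

\subsection{Approach}
A link shared by several classes of traffic usually gives each class a buffer of its own and serves the buffers in a fixed order. The effective bandwidth problem is to find the capacity and the memory that keep the losses below a given level. Elwalid and Mitra \cite{EM} and Berger and Whitt \cite{BW} treat it by exponential bounds and large deviations.

Abramov \cite{Ab} showed that, for any number of classes, the total content of the first $k$ buffers satisfies the equation of a single queue. He also studied the losses of a single buffer, at a fixed load and under heavy load. For separate finite buffers, however, that equation is not closed, since it is driven by the accepted input. The problem for separate buffers is therefore replaced in \cite{Ab} by a problem for cumulative ones.

In the usual heavy load theory the classes are fixed, only the lowest class has a long queue, and the limit is one-dimensional; see Whitt \cite{W71}, \cite{W04}, and Atar and Shifrin \cite{AS} for the corresponding control problem. Systems with unlimited buffers are also well understood. Two classes coupled through a local time are studied in \cite{MNS} and \cite{KKSS}, L\'evy-driven priority systems in \cite{DDR}, and fluid models with a continuum of priorities in \cite{ABKR}. In the symmetric Markovian system with buffers of size one, the unused services form the overflow stream of Erlang's loss system, whose heavy load behaviour is classical \cite{Ne}. For larger buffers with Poisson input, overflow streams can be computed one buffer at a time by the transform method of \c{C}inlar and Disney \cite{CD}. We know of no heavy load formula for a growing number of large separate buffers.

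This paper gives such a formula when the buffers are proportional to the arrival rates. There are three contributions.

\smallskip
1. Consider the $GI/M^C/1$ priority system of \cite{Ab}, with load $\rho$ and total memory $B$. Put $\sigma^2=c_a^2+C$, where $c_a^2<\infty$ is the squared coefficient of variation of the interarrival time. Let every buffer tend to infinity, and let $(1-1/\rho)\sqrt B/\sigma\to x$. Theorem \ref{thmGI} gives the loss probabilities, up to $o(B^{-1/2})$, by an explicit product over the classes. If every buffer is $o(\sqrt B)$, the fraction of lost units is asymptotic to $\sigma\Lambda(x)/\sqrt B$, where
\begin{equation}\label{Lambda}
\Lambda(x)=x+\frac{1}{\sqrt{2\mathrm e^{\gamma}}}
\exp\left\{-(1+x^2)\Phi(x)-x\varphi(x)-\int_0^x\frac{2\Phi(y)-1}{y}\,\dd y\right\}.
\end{equation}
The loss probabilities of the individual classes are then given by $\Lambda'$. At load one the losses have order $B^{-1/2}$, whereas a common $M/M/1$ buffer of size $B$ loses the fraction $1/(B+1)$.

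\smallskip
2. The formula does not depend on the renewal structure. Theorem \ref{thmmain} proves it for stationary, possibly dependent, arrival and service processes. It assumes a functional limit theorem for the total net input and two regularity conditions on the classes. The limit may be any centred L\'evy process of unbounded variation without negative jumps, and \eqref{Lambda} is then replaced by \eqref{r}.

\smallskip
3. The formula also answers a question about all service disciplines. Theorem \ref{thmworst} shows that, under a bound on the burstiness of the classes, no non-idling discipline has a scaled loss rate above $\Lambda(x)$ in the limit. This holds for any number of classes, and even if the discipline knows the future. Strict priority among many small classes attains the bound.

\subsection{Convention on the notation}
Processes are right-continuous with left limits and vanish at zero unless otherwise stated. We write $Z(I)$ for the increment of $Z$ over an interval $I$, and $|I|$ for Lebesgue measure. For nondecreasing processes, $\dd U\le \dd V$ is an inequality between measures. A superscript $(k)$ refers to class $k$, and a subscript $k$ usually refers to the classes up to $k$ together. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\gamma$ is Euler's constant.

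\subsection{Description of the system}
Class $k=1,\ldots,\ell$ has a nondecreasing input $A^{(k)}$ and a buffer of size $N^{(k)}\in(0,\infty)$. The server is autonomous: it offers the amount $D(t)$ of service by time $t$, whether or not there is work. Class $k$ receives the \emph{supply} $U_{k-1}$ left unused by the classes before it, where $U_0=D$. Its content is
\begin{equation}\label{sys}
Q^{(k)}=A^{(k)}-U_{k-1}+U_k-R^{(k)}\in[0,N^{(k)}].
\end{equation}
The unused supply $U_k$ and the loss $R^{(k)}$ are nondecreasing, $\dd U_k$ is carried by $\{Q^{(k)}=0\}$, and $\dd R^{(k)}$ is carried by $\{Q^{(k)}=N^{(k)}\}$. This two-sided Skorokhod problem has a unique solution \cite{KLRS}. For messages of unit length it is the finite buffers model of \cite{Ab}. Longer messages are discussed in Remark \ref{remrej}.

It is useful to allow one more buffer, numbered $0$ and unlimited, with an arbitrary net input $S_0$. Then
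\[
U_0(t)=-\inf_{s\le t}S_0(s),\qquad Q^{(0)}=S_0+U_0 .
\]
The queueing system is the case $S_0=-D$, in which $Q^{(0)}=0$. We put
\[
S_k=S_0+\sum_{j=1}^kA^{(j)},\qquad Q_k=\sum_{j=0}^kQ^{(j)},\qquad R_k=\sum_{j=1}^kR^{(j)}.
\]

\subsection{Formulation of the problems}
We assume that $(S_0,A^{(1)},\ldots,A^{(\ell)})$ has stationary ergodic increments, and that $\sup_{t\le1}|S_0(t)|$ and all $A^{(k)}(1)$ are integrable. The numbers
\[
x_k=\E S_k(1),\qquad \delta_k=x_k-x_{k-1}>0
\]
are called the \emph{levels} and the \emph{rates}. We always have $x_0<0$. The loss rate of the first $k$ classes and the rate of unused supply are
\[
L_k=\lim_{t\to\infty}\frac{\E R_k(t)}t,\qquad u_k=\lim_{t\to\infty}\frac{\E U_k(t)}t .
\]
These limits exist by Section \ref{secfin}. We consider the following problems.

1. Find $L_k$ under heavy load, without fixing the number of classes.

2. Find the least capacity for which the losses stay below a given level, both for the priority discipline and for an unknown non-idling discipline.

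\subsection{Brief description of the mathematical ideas}
Choose as the unit of time the common time in which a buffer fills at its mean rate. In the limit every class is a fluid, and a system started empty loses nothing before time $1$. Up to that time the reduction of \cite{Ab} to a single queue is exact.

On the time scale of its own supply, the next class is a finite dam. Such time changes are used for unlimited buffers in \cite{MNS}, \cite{KKSS}. By the formula of Tak\'acs \cite{Ta}, the unused release of this dam depends on the interruptions of the supply only through their lengths truncated at $1$. These truncated lengths are known from the single queue, and so the recursion over the classes closes.

To pass to the limit one cannot compose a growing number of Skorokhod maps. Instead we pool the classes into blocks of rate at most $\eta$. The errors of the successive blocks telescope, and their total is essentially $\eta$ per unit time. Arbitrary disciplines are treated by majorization, an idea that comes from the study of symmetric finite buffer systems \cite{STC}; see also \cite{WB}.

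\subsection{Organization of the paper}
Section \ref{secfin} contains the pathwise inequalities, and Section \ref{secfluid} solves the fluid model. The heavy load theorem is proved in Section \ref{secheavy}, and the bound for arbitrary disciplines in Section \ref{secworst}. Section \ref{secGI} applies both to $GI/M^C/1$ queues and finds the least capacity. Concluding remarks are in Section \ref{secconc}. Two auxiliary arguments are placed in the appendices.

\section{The finite buffers model}\label{secfin}

The first lemma is a variant of the comparison theorems in \cite{KLRS}.

\begin{lem}\label{lemcomp}
Let $0<N\le\infty$ and $c\ge0$. Suppose that
\[
Q=Z+V-R,\qquad \wt Q=c+Z+\wt V-\wt R
\]
are nonnegative, where $V,\wt V,R,\wt R$ are nondecreasing and $Z(0)$ need not vanish. Suppose that $Q\le N$, and that $\dd V$, $\dd\wt V$ and $\dd\wt R$ are carried by $\{Q=0\}$, $\{\wt Q=0\}$ and $\{\wt Q\ge N\}$ respectively. Then $Q\le\wt Q$ and $\dd\wt V\le\dd V$.
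\end{lem}

See Appendix A for the proof. The lemma does not restrict where $R$ increases, so any additional removal of content can be included in $R$. This has four consequences.

\smallskip
(a) Comparing $Q^{(k)}$, and then $N^{(k)}-Q^{(k)}$, with the zero function gives $\dd U_k\le\dd U_{k-1}$ and $\dd R^{(k)}\le\dd A^{(k)}$. Summing \eqref{sys}, we get
\begin{equation}\label{cum}
Q_k=S_k+U_k-R_k,\quad\text{with $\dd U_k$ carried by }\{Q_k=0\}.
\end{equation}

\smallskip
(b) Run one buffer with supplies $U$ and $\wt U$, where $\dd\wt U\le\dd U$, and with initial contents $Q(0)\le\wt Q(0)$. Let $U'$ and $\wt U'$ be the unused supplies. The lemma, applied to the contents and then to the free spaces, gives $Q\le\wt Q$, $\dd\wt U'\le\dd U'$ and $\dd R\le\dd\wt R$. If the initial contents are equal, subtraction of the two equations gives
\[
0\le U'-\wt U'\le U-\wt U.
\]

\smallskip
(c) To \emph{pool} consecutive buffers is to replace them by one buffer with their total input and total size. The size is infinite if buffer $0$ is among them. Pooling increases the total content and decreases the unused supply as a measure.

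\smallskip
(d) By (b), and by the lemma for buffer $0$, emptying all buffers at some moment increases all later unused supplies and decreases all later losses. Hence $\E U_k(t)$ is subadditive and $\E R_k(t)$ is superadditive, so $u_k$ and $L_k$ exist. By the subadditive ergodic theorem they are also the almost sure rates. Since $x_0<0$, we have $\E Q_k(t)=o(t)$. Therefore, for $K>0$,
\begin{equation}\label{horizon}
\begin{gathered}
L_k=x_k+u_k,\qquad \E R_k(K)\le KL_k\le \E R_k(K)+\E Q_k(K),\\
\E U_k(K)-\E Q_k(K)\le Ku_k\le\E U_k(K).
\end{gathered}
\end{equation}

Next we relate the losses to the interruptions of the supply. Fix an integer $K\ge1$. For a supply $U$ and $0<\tau\le1$ put
\[
H_\tau(U)=\{t\ge\tau:\ U((t-\tau,t))=0\},\qquad G(U)=|H_1(U)\cap[0,K]|.
\]
For a buffer with input $A$, size $N$ and rate $\delta$ put
\[
e_i=|N-\delta|+\sup_{I\subset((i-2)^+,i]}\bigl|A(I)-\delta|I|\bigr|,\qquad \mathcal E=e_1+\ldots+e_K,
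\]
where the supremum is over intervals.

\begin{lem}\label{lemgap}
If this buffer has supply $U$, unused supply $U'$ and loss $R$, then
\[
\delta G(U)-2\mathcal E\le R(K)\le\delta G(U')+4\mathcal E .
\]
\end{lem}

\begin{proof}
The set $H_\tau(U)$ is the union of the intervals $[a+\tau,b]$, where $(a,b)$ runs over the maximal open intervals without supply. Its components are therefore at distance at least $\tau$ from each other. We estimate the loss in $W=(i-1,i]$ and write $e=e_i$.

The set $H_1(U)\cap W$ is an interval or is empty. Suppose it has endpoints $a<b$. There is no supply in $(a-1,b)$, so $Q(a)\ge\min\{N,A((a-1,a])\}\ge N-e$. Hence
\[
R(W)\ge A((a,b))-e\ge\delta(b-a)-2e .
\]
Summation over $i$ gives the lower bound.

If $e>\delta/2$, then $R(W)\le A(W)\le\delta+e\le3e$. Otherwise let $\tau=1-e/\delta\ge1/2$. If $t\in W$, $Q(s)=0$ and $0\le t-s<\tau$, then $Q(t)\le A((s,t])<N$. So in $W$ the buffer can be full only on $H_\tau(U')$. At most two components of this set meet $W$, and each has length at most $e/\delta$ outside $H_1(U')$. Since $\dd R\le\dd A$, we get $R(W)\le\delta|H_1(U')\cap W|+4e$. Summation gives the upper bound.
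\end{proof}

\begin{thm}\label{thmpool}
Divide the classes $m+1,\ldots,\ell$ into consecutive blocks, each of which is a single class or has total rate at most $\eta$. Pool the buffers $0,\ldots,m$, and pool each block. If $\wt U$ is the supply left unused by the resulting system, then
\[
0\le U_\ell(K)-\wt U(K)\le R_m(K)+\eta K+6\sum_{k>m}\mathcal E^{(k)} .
\]
\end{thm}

\begin{proof}
Let $\wt U_0,\wt U_1,\ldots$ be the successive unused supplies of the pooled system. We pool one group at a time, in the order of priority. By (c), each step decreases the supply that leaves the group. By (b), the supply that leaves the whole system decreases by no more. By (c) and the balance equation of the group, the decrease at time $K$ is at most the loss of the group before pooling minus its loss after pooling.

For the buffers $0,\ldots,m$ this is $R_m(K)$. For a single class it is zero. Now let block $j$ have rate $d\le\eta$. At its turn it receives the supply $\wt U_{j-1}$. By (a) and (c), the supply left by each of its classes dominates $\dd\wt U_j$. Apply the upper bound of Lemma \ref{lemgap} to each class and the lower bound to the pooled buffer. The difference of the losses is at most
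\[
d\,\bigl[G(\wt U_j)-G(\wt U_{j-1})\bigr]+6\sum_{k\text{ in block }j}\mathcal E^{(k)} .
\]
The sequence $G(\wt U_j)$ is nondecreasing and lies in $[0,K]$. So the first terms add up to at most $\eta K$.
\end{proof}

\section{The formula for $L_k$ in the fluid model}\label{secfluid}

\subsection{Main result}
From now on $X$ is a L\'evy process with mean zero, unbounded variation and no negative jumps. Put $\kappa(\theta)=\log\E\mathrm e^{-\theta X(1)}$ and
\[
M_y(t)=-\inf_{s\le t}\,(X(s)+ys).
\]
We use the following facts from \cite[Chapter VII]{Be}. The process $M_y$ is continuous. Its inverse is a subordinator without drift, which is killed if and only if $y>0$. The Laplace exponent $\psi_y(q)$ of this subordinator is the largest root $\theta$ of $\kappa(\theta)-y\theta=q$.

Let $\Pi_y$ be its L\'evy measure on $(0,\infty)$, and let $\nu_y(t)=\psi_y(0)+\Pi_y((t,\infty))$. The Laplace transform of $\nu_y$ is $\psi_y(q)/q$. Define
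\begin{equation}\label{w}
g(y)=\int_0^1\nu_y(t)\,\dd t,\qquad
w(y,\delta)=1+\sum_{j=1}^\infty\delta^j\int_0^1\nu_y^{*j}(t)\,\dd t .
\end{equation}

The \emph{fluid model} with levels $x_0<x_1<\ldots<x_\ell$ is the system
\[
S_0(t)=X(t)+x_0t,\qquad A^{(k)}(t)=\delta_kt,\qquad N^{(k)}=\delta_k .
\]
We mark its rates with an asterisk.

\begin{thm}\label{thmfluid}
In the fluid model,
\begin{equation}\label{product}
L_k^*=x_k+|x_0|\prod_{j=1}^k\frac1{w(x_{j-1},\delta_j)} .
\end{equation}
Moreover,
\begin{equation}\label{fluidbound}
0\le L^*_k\le\E\sup_{t\le1}\,(X(t)+x_kt).
\end{equation}
\end{thm}

\begin{proof}
Since $Q^{(k)}(t)\le\delta_kt$ for $k\ge1$, there is no loss in $[0,1]$. By \eqref{cum} and uniqueness in the one-sided Skorokhod problem,
\begin{equation}\label{agree}
U_k(t)=M_{x_k}(t),\qquad 0\le t\le1 .
\end{equation}
Now \eqref{fluidbound} follows from \eqref{horizon} with $K=1$ and time reversal.

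We have $U_0(t)/t\to|x_0|$ almost surely and in mean. Suppose that $U_{k-1}(t)/t$ has a positive almost sure limit. By (a), $U_{k-1}$ is continuous. Let
\[
T(l)=\inf\{t:U_{k-1}(t)>l\}.
\]
The measure $\dd U_{k-1}$ charges every right neighbourhood of $T(l)$. Hence $Q_{k-1}(T(l))=0$, by \eqref{cum} and right-continuity. The strong Markov property of $X$ shows that $T$ is a subordinator.

By \eqref{agree}, $T$ coincides with the inverse of $M_{x_{k-1}}$ until both reach $1$. The drift of a subordinator is $\lim_{l\to0}T(l)/l$, and the tail of its L\'evy measure is $\lim_{l\to0}\Prob\{T(l)>t\}/l$ for almost all $t$. So $T$ has no drift, and its L\'evy tail equals $\nu_{x_{k-1}}$ on $(0,1)$.

The process $Q^{(k)}(T(l))$ is the reflection of $\delta_kT(l)-l$ in $[0,\delta_k]$, with lower regulator $U_k(T(l))$. It is thus the content of a finite dam. We use the following classical result (\cite[Chapter 6]{Ta}; see also \cite[Theorem 1]{APP}). Let a dam have size $b$ and unit release rate, and let its input be a subordinator without drift and with L\'evy tail $\bar\nu$. Then the unused release grows almost surely at the rate $1/W(b)$, where
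\[
W(b)=1+\sum_{j=1}^\infty\int_0^b\bar\nu^{*j}(z)\,\dd z<\infty .
\]
Only the values of $\bar\nu$ on $(0,b)$ enter this formula. Here $b=\delta_k$ and $\bar\nu(z)=\nu_{x_{k-1}}(z/\delta_k)$ on $(0,b)$, so $W(b)=w(x_{k-1},\delta_k)$.

Thus $U_k(t)/U_{k-1}(t)\to1/w(x_{k-1},\delta_k)$. Induction on $k$, the bound $U_k\le U_0$ and \eqref{horizon} give \eqref{product}.
\end{proof}

\subsection{Many small classes}
Define $\Lambda(x)=x+r(x)$, where
\begin{multline}\label{r}
r(x)=\frac1{\psi_x(1)}\exp\Bigl\{-\int_0^{x^+}\psi_y(0)\,\dd y\\
-\int_0^\infty\bigl(\min\{1,1/t\}-\mathrm e^{-t}\bigr)\,\Prob\{X(t)+xt>0\}\,\frac{\dd t}t\Bigr\}.
\end{multline}
Appendix B shows that $g$ is continuous and
\begin{equation}\label{rlimit}
r(x)=\lim_{a\to-\infty}|a|\exp\Bigl\{-\int_a^xg(y)\,\dd y\Bigr\}.
\end{equation}
In particular, $\Lambda$ has the continuous derivative $\Lambda'=1-gr$.

\begin{lem}\label{lemdust}
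Consider a sequence of fluid models with $x_0\to-\infty$, $x_\ell\to x$ and
\begin{equation}\label{dust}
\max\{\delta_k:\ x_k\ge-M\}\to0\quad\text{for every }M.
\end{equation}
Then $L^*_\ell\to\Lambda(x)$.
\end{lem}

\begin{proof}
Fix $M>|x|$, and let $m$ be the first index with $x_m\ge-M$. Then $x_m\to-M$. By \eqref{fluidbound}, $|x_m|\le u_m^*\le|x_m|+c$, where $c=\E\sup_{t\le1}X(t)$.

By \eqref{w}, $1+\delta g(y)\le w(y,\delta)\le(1-\delta g(y))^{-1}$ whenever $\delta g(y)<1$. Hence $u_\ell^*/u_m^*\to\exp\{-\int_{-M}^xg\}$. Let $M\to\infty$ and use \eqref{rlimit}.
\end{proof}

\subsection{Particular cases}
Let $X$ be a standard Brownian motion. Then $\Lambda$ is the function \eqref{Lambda}, and
\begin{equation}\label{wBM}
w(a,\delta)=\frac{(b+\delta)\,\mathrm e^{2b\delta}\,\Phi(b+\delta)+a\,\Phi(-a)}{b},\qquad b=a+\delta,
\end{equation}
extended by continuity to $b=0$. If $X$ is stable with $\kappa(\theta)=\theta^\alpha$, $1<\alpha\le2$, then $\Lambda(0)=\exp\{-(1+\gamma)(1-1/\alpha)\}$. These formulas are also derived in Appendix B.

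\section{Loss rates under heavy load conditions}\label{secheavy}

Consider a sequence of systems indexed by $n$, with time and volume already scaled. Everything, including $\ell$, may depend on $n$, and we usually omit this index. Let
\[
v_k=\sup_{I\subset(0,2]}\bigl|A^{(k)}(I)-\delta_k|I|\bigr| .
\]
We make three assumptions.

\smallskip
(A1) $x_0\to-\infty$ and $x_\ell\to x\in\mathbb R$. The processes $X_n(t)=S_\ell(t)-x_\ell t$ converge in distribution to $X$ in Skorokhod's $M_1$ topology. The variables $\sup_{t\le1}|X_n(t)|$ are uniformly integrable.

\smallskip
(A2) For every $M$, we have $(|N^{(k)}-\delta_k|+\E v_k)/\delta_k\to0$ uniformly over the classes with $x_k\ge-M$. The variables $v_k$ of these classes, over all $n$, are uniformly integrable.

\smallskip
(A3) $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}\,\max\{L_k:x_k<-M\}=0$.

\smallskip
Condition (A2) says that the classes near the critical level have proportional buffers and obey a law of large numbers. Condition (A3) excludes losses caused by short bursts in the classes of high priority. It has a simple sufficient condition.

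\begin{lem}\label{lemA3}
Assume {\rm(A1)} and {\rm(A2)}. If $\sum_k\E(A^{(k)}(1/2)-N^{(k)})^+\to0$, then {\rm(A3)} holds.
\end{lem}

\begin{proof}
Let $M>|x|$, and let $k$ be the last index with $x_k<-M$. Since $R^{(j)}\le(A^{(j)}-N^{(j)})^+$, we have $\E R_k(1/2)\to0$.

Choose $\theta\in(0,1]$ with $x_k+\theta\delta_{k+1}=-M$, and put $S=S_k+\theta A^{(k+1)}$. By (A2), $\E\sup_{t\le1}|S(t)-X_n(t)+Mt|\to0$. By (c), $Q_k(1/2)\le S(1/2)-\inf_{t\le1/2}S(t)$. So \eqref{horizon} and (A1) give
\[
\limsup_{n\to\infty}L_k\le2\,\E\sup_{t\le1/2}(X(t)-Mt).
\]
The right side vanishes as $M\to\infty$.
\end{proof}

\begin{thm}\label{thmmain}
Assume {\rm(A1)--(A3)}, and let $L_k^*$ be given by \eqref{product} with the levels of the $n$th system. Then
\begin{equation}\label{main}
\max_{k\le\ell}|L_k-L_k^*|\to0 .
\end{equation}
If \eqref{dust} also holds and $k=k(n)$ is such that $x_k\to y\in\mathbb R$, then
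\begin{equation}\label{maindust}
L_k\to\Lambda(y),\qquad p^{(k)}:=\frac{L_k-L_{k-1}}{\delta_k}\to\Lambda'(y).
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: reduction.} The fluid models with the same levels satisfy (A1) and (A2), and they satisfy (A3) by \eqref{fluidbound}. We treat the two sequences together. If $x_k$ stays bounded, then (A2) gives, for every $K$,
\begin{equation}\label{inherit}
\E\sup_{t\le K}|S_k(t)-X_n(t)-x_kt|\to0 .
\end{equation}
So the first $k$ classes again satisfy (A1)--(A3) along any subsequence on which $x_k$ converges. The indices with $x_k\to-\infty$ are covered by (A3). For \eqref{main} it therefore suffices to prove that $u_\ell-u_\ell^*\to0$. We fix $\eta>0$ and show that every subsequence has a further subsequence on which $\limsup|u_\ell-u^*_\ell|\le2\eta$.

\smallskip
\emph{Step 2: the classes of high priority.} Choose $M>|x|$ so that, for large $n$ and in both sequences, $L_k\le\eta$ whenever $x_k<-M$. Let $i$ be the first index with $x_i\ge-M$. We may assume that either $\delta_i$ is bounded or $\delta_i\to\infty$. Put $m=i-1$ in the first case and $m=i$ in the second. In both cases we may assume that $x_m$ has a finite limit $z$. We claim that, for every integer $K$,
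\begin{equation}\label{top}
\limsup\E R_m(K)\le\eta K .
\end{equation}
By \eqref{horizon}, $\E R_{i-1}(K)\le\eta K$. It remains to show that $\E R^{(i)}(K)\to0$ in the second case. The variables $Y=2\sup_{t\le K}|S_m(t)|$ are uniformly integrable by (A1) and \eqref{inherit}. By (c), $Q^{(i)}\le Y$ on $[0,K]$. Hence
\[
R^{(i)}(K)\le\bigl(\delta_iK+|A^{(i)}(K)-\delta_iK|\bigr)\,\mathbf I\{Y\ge N^{(i)}\}.
\]
Since $N^{(i)}\sim\delta_i\to\infty$, uniform integrability gives $\delta_i\Prob\{Y\ge N^{(i)}\}\to0$. The second term in the bracket is uniformly integrable by (A2). This proves \eqref{top}.

\smallskip
\emph{Step 3: the pooled system.} The classes after $m$ have bounded total rate. Hence they can be divided into a bounded number of blocks as in Theorem \ref{thmpool}. We may assume that the number of blocks is constant and that their rates have limits $d_j\ge0$.

In the pooled system, $\wt U_0(t)=-\inf_{s\le t}S_m(s)$. The running infimum is continuous in the $M_1$ topology \cite[Section 13.4]{W02}, and $M_z$ has continuous paths. So $\wt U_0$ converges in distribution to $M_z$ in the uniform norm on $[0,K]$. By (A2), the input of block $j$ converges to $d_jt$ uniformly in probability, and its size converges to $d_j$.

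If $d_j>0$, we use the continuity of the two-sided Skorokhod map and its regulators in the uniform norm \cite[Section 14.8]{W02}. If $d_j=0$, then $\wt U_{j-1}-\wt U_j$ is bounded by the input of the block and tends to zero. Thus $\wt U(K)$ converges in distribution, and the limit depends only on $X$, $z$ and the $d_j$. Since $\wt U(K)\le Y$, the means $\E\wt U(K)/K$ converge to a number $c_K$, which is the same for both sequences.

\smallskip
\emph{Step 4: the long-run rates.} Theorem \ref{thmpool}, (A2), \eqref{top} and \eqref{horizon} give
\[
\limsup u_\ell\le c_K+2\eta .
\]
Put $\omega_K=\bigl(\E\sup_{t\le K}|X(t)|+x-z\bigr)/K$. By the law of large numbers, $\omega_K\to0$ as $K\to\infty$. We claim that $\liminf u_\ell\ge c_K-\omega_K$.

If $z>0$, this is clear, because $c_K\le\E M_z(K)/K\le\omega_K$. If $z\le0$, then (c) gives $Q_\ell(K)\le S_m(K)+\wt U_0(K)+\sum_{k>m}N^{(k)}$. The mean of the right side tends to $\E\sup_{t\le K}(X(t)+zt)+x-z$, which is at most $K\omega_K$. The claim now follows from \eqref{horizon} and $U_\ell\ge\wt U$.

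Both bounds also hold for $u^*_\ell$. So $\limsup|u_\ell-u_\ell^*|\le2\eta+\omega_K$, and we let $K\to\infty$. This proves \eqref{main}.

\smallskip
\emph{Step 5: individual classes.} Assume \eqref{dust}. The first limit in \eqref{maindust} follows from \eqref{main} and Lemma \ref{lemdust}.

For the second, append after class $\ell$ fluid classes with total rate $1$, vanishing individual rates, and sizes equal to their rates. This does not affect the original classes, and it preserves the assumptions. For $j<j'$ we have $G(U_j)\le G(U_{j'-1})$. Apply the upper bound of Lemma \ref{lemgap} to class $j$ and the lower bound to class $j'$, take means, and let $K\to\infty$. By (A2),
\[
p^{(j)}\le p^{(j')}+o(1),
\]
uniformly over bounded levels. So, up to $o(1)$, $p^{(k)}$ lies between the rate-weighted averages of $p^{(j)}$ over the levels in $(x_k-\eta,x_k]$ and in $(x_k,x_k+\eta]$, where $0<\eta<1$. These averages converge to the left and right difference quotients of $\Lambda$ at $y$. Let $\eta\to0$.
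\end{proof}

\begin{rem}\label{remshift}
The proofs of Lemma \ref{lemA3} and Theorem \ref{thmmain} use stationarity only under shifts by multiples of $1/2$. They use ergodicity only through $S_0(t)/t\to x_0$.
\end{rem}

\begin{rem}\label{remrej}
In \cite{Ab}, arrivals and services occur at distinct isolated moments, and a message that does not fit is rejected completely. Let the lengths in class $k$ be at most $\vartheta^{(k)}<N^{(k)}$. Rejection then occurs only when the content exceeds $N^{(k)}-\vartheta^{(k)}$. By Lemma \ref{lemcomp} and induction on $k$, the unused supplies lie between those of the systems \eqref{sys} with sizes $N^{(k)}$ and $N^{(k)}-\vartheta^{(k)}$. If both systems satisfy (A1)--(A3), then \eqref{main} holds for the upper and lower rates of the rejected volume.
\end{rem}

\section{Loss rates for arbitrary disciplines}\label{secworst}

Let $S_0=-D$. A \emph{non-idling discipline} is any collection of nondecreasing processes $D^{(k)}$, $R^{(k)}$, $U$ such that
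\[
Q^{(k)}=A^{(k)}-D^{(k)}-R^{(k)}\in[0,N^{(k)}],\qquad \sum_kD^{(k)}+U=D,
\]
where $\dd R^{(k)}$ is carried by $\{Q^{(k)}=N^{(k)}\}$ and $\dd U$ is carried by $\{\sum_kQ^{(k)}=0\}$. These processes may depend on the future. The loss rate of the discipline is $L=\limsup_{t\to\infty}\E\sum_kR^{(k)}(t)/t$.

\begin{thm}\label{thmworst}
Assume {\rm(A1)}, $\sum_kN^{(k)}\to\infty$, and
\begin{equation}\label{burst}
\sum_k\E\bigl(A^{(k)}(h)-(1+\varepsilon)hN^{(k)}\bigr)^+\to0\quad\text{for all }h,\varepsilon>0 .
\end{equation}
Then $\limsup_{n\to\infty}L\le\Lambda(x)$ for every sequence of non-idling disciplines. If {\rm(A2)} and \eqref{dust} also hold, then strict priority attains this bound.
\end{thm}

\begin{proof}
The last statement follows from Lemma \ref{lemA3} and Theorem \ref{thmmain}. To prove the bound, we compare the discipline with an auxiliary priority system on a time grid of mesh $h$. Put
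\[
b_k=(1+\varepsilon)N^{(k)},\qquad b=\sum_kb_k,\qquad \tau=\frac1{1+\varepsilon}-h,
\]
so that $N^{(k)}=(\tau+h)b_k$. For a step $(s,s+h]$ of the grid let
\[
V=\sum_k\bigl(A^{(k)}((s,s+h])-hb_k\bigr)^+ .
\]
By \eqref{burst}, we can let $\varepsilon\to0$ and $h\to0$ so slowly with $n$ that $\E V/h\to0$. We take $1/h$ to be an even integer. Choose integers $\wt\ell$ such that $\eta=b/\wt\ell\to0$, and write $S=S_\ell$.

\smallskip
\emph{Step 1: the auxiliary system.} It has $\wt\ell$ classes and the data
\[
\wt S_0(t)=S(t)-bh\lfloor t/h\rfloor,\qquad \wt A^{(j)}(t)=\eta h\lfloor t/h\rfloor,\qquad \wt N^{(j)}=\tau\eta .
\]
Its total net input is $S$. It satisfies (A1), (A2), \eqref{dust} and the condition of Lemma \ref{lemA3}. By Theorem \ref{thmmain} and Remark \ref{remshift}, the rate $\wt u$ of its final unused supply $\wt U$ tends to $r(x)$.

Fix a step $(s,s+h]$. A prime will denote a value at time $s+h$, and an unprimed content a value at time $s$. Put
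\[
d=-\inf_{s\le t\le s+h}S((s,t]),\qquad \xi=S((s,s+h])+d .
\]
Almost surely $S$ does not jump on the grid. Inside the step the auxiliary system loses nothing, so by \eqref{cum} its $j$th cumulative content just before $s+h$ is $C_j=(\wt Q_j-d)^++\xi$. By induction on $j$, the jump of the $j$th unused supply at $s+h$ is $(h(b-j\eta)-C_j)^+$. This vanishes for $j=\wt\ell$. Therefore, for $0\le i\le j\le\wt\ell$,
\begin{equation}\label{aux}
\begin{gathered}
\wt U((s,s+h])=(d-\wt Q_{\wt\ell})^+,\\
\wt Q_j'\le\bigl[(\wt Q_i-d)^++\xi-h(b-i\eta)\bigr]^++\tau\eta(j-i).
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2: the given discipline.} For a vector $q\ge0$ and $0\le y\le b$, define
\[
F_q(y)=\min\Bigl\{\sum_k\theta_kq_k:\ 0\le\theta_k\le1,\ \sum_k\theta_kb_k=y\Bigr\}.
\]
Equivalently, $F_q(y)=\int_0^yf_q$, where $f_q$ is the nondecreasing step function that takes the value $q_k/b_k$ on an interval of length $b_k$. Let $F$ and $F'$ be these functions for the truncated contents $\min\{Q^{(k)},\tau b_k\}$ at times $s$ and $s+h$. Let $\widehat F$ be the function for the untruncated contents at time $s+h$.

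If $s\le s_1\le t\le s+h$ and $0\le a_k\le\min\{Q^{(k)}(s_1),\tau b_k\}$, then
\[
Q^{(k)}(t)\ge a_k+\min\{A^{(k)}((s_1,t]),hb_k\}-D^{(k)}((s_1,t]).
\]
This is clear if class $k$ loses nothing in $(s_1,t]$. Otherwise we count from the last moment at which its buffer is full, and use $N^{(k)}\ge a_k+hb_k$. Multiply by $\theta_k$ and sum over $k$. For $\sum_k\theta_kb_k=y$ we get
\begin{equation}\label{weighted}
\sum_k\theta_kQ^{(k)}(t)\ge\sum_k\theta_ka_k+S((s_1,t])+U((s_1,t])-h(b-y)-V .
\end{equation}
Take $y=b$, $s_1=s$ and the largest admissible $a_k$, and let $t$ be any moment of the step at which the system is empty. Since $\dd U$ is carried by such moments,
\begin{equation}\label{idle}
U((s,s+h])\le(d-F(b))^++V .
\end{equation}
Next take $t=s+h$ in \eqref{weighted}, first with $s_1=s$ and the largest $a_k$, and then with arbitrary $s_1$ and $a_k=0$. This gives
\begin{equation}\label{raw}
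\widehat F(y)\ge\bigl[(F(y)-d)^++\xi-h(b-y)\bigr]^+-V .
\end{equation}

The slope $f$ of $\widehat F$ is nondecreasing and at most $\tau+h$, and $F'(y)=\int_0^y\min\{f,\tau\}$. Given $j$, let $i\eta$ be the point at which $f$ passes $\tau$, rounded up to a multiple of $\eta$. Take $i=j$ if $f\le\tau$ on $(0,j\eta)$. Then $i\le j$ and
\begin{equation}\label{trunc}
F'(j\eta)\ge\widehat F(i\eta)+\tau\eta(j-i)-h\eta .
\end{equation}

\smallskip
\emph{Step 3: comparison.} Define
\[
\Delta=\max_{0\le j\le\wt\ell}\bigl[\wt Q_j-F(j\eta)\bigr],\qquad
\Delta^*=\max_{0\le j\le\wt\ell}\bigl[(\wt Q_j-d)^+-(F(j\eta)-d)^+\bigr].
\]
Both are nonnegative, since $F(0)=0$. By \eqref{aux}, \eqref{raw} and \eqref{trunc},
\[
\Delta'\le\Delta^*+V+h\eta .
\]
We also have
\[
\Delta^*+(d-F(b))^+\le\Delta+(d-\wt Q_{\wt\ell})^+ .
\]
For $d\le F(b)$ this follows from $\Delta^*\le\Delta$. For $d>F(b)$ we have $\Delta^*=(\wt Q_{\wt\ell}-d)^+$, and the left side equals $\wt Q_{\wt\ell}-F(b)+(d-\wt Q_{\wt\ell})^+$.

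Combining these two inequalities with \eqref{aux} and \eqref{idle}, we obtain
\[
\Delta'+U((s,s+h])\le\Delta+\wt U((s,s+h])+h\eta+2V .
\]
At time zero $\Delta=0$. Summing over the steps and using $\sum_kR^{(k)}\le S+U$, we get
\[
L\le x_\ell+\wt u+\eta+2\,\E V/h .
\]
The right side tends to $x+r(x)=\Lambda(x)$.
\end{proof}

\section{Loss probabilities of $GI/M^C/1$ priority queues}\label{secGI}

\subsection{Main result}
We return to the model of \cite[Sections 5 and 6]{Ab}, in its original units. Units arrive in a stationary renewal process. The interarrival distribution is fixed, with mean $1/\lambda$ and squared coefficient of variation $c_a^2<\infty$. Each unit belongs to class $k$ with probability $\pi^{(k)}$, independently of everything else. At the points of an independent Poisson process of rate $\mu$, the server removes up to $C$ units in the order of priority. The integer $C$ is fixed.

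Put $\rho=\lambda/(C\mu)$ and $\sigma^2=c_a^2+C$. Let $J^{(k)}$ be the long-run fraction of all arriving units that belong to class $k$ and are lost, and let $J=\sum_kJ^{(k)}$. The numbers $\ell$, $\pi^{(k)}$ and $\mu$ may depend on a parameter $B\to\infty$.

\begin{thm}\label{thmGI}
Let $N^{(k)}=\lceil\pi^{(k)}B\rceil$ and
\[
x_k=\frac{\sqrt B}{\sigma}\Bigl(\pi^{(1)}+\ldots+\pi^{(k)}-\frac1\rho\Bigr),\qquad k=0,\ldots,\ell .
\]
Assume that $\min_kN^{(k)}\to\infty$ and $x_\ell\to x\in\mathbb R$. Let $w$ and $\Lambda$ be given by \eqref{wBM} and \eqref{Lambda}.

{\rm(i)} Uniformly in $k\le\ell$,
\[
J^{(1)}+\ldots+J^{(k)}=\frac{\sigma}{\sqrt B}\Bigl[x_k+|x_0|\prod_{j=1}^k\frac1{w(x_{j-1},x_j-x_{j-1})}+o(1)\Bigr].
\]

{\rm(ii)} If $\max_kN^{(k)}=o(\sqrt B)$, then $J\sqrt B/\sigma\to\Lambda(x)$. Moreover, $J^{(k)}/\pi^{(k)}\to\Lambda'(y)$ whenever $x_k\to y\in\mathbb R$.

{\rm(iii)} If $\min_kN^{(k)}/\log(1+\ell)\to\infty$, then under any non-idling discipline the expected long-run fraction of lost units is at most $\sigma(\Lambda(x)+o(1))/\sqrt B$.
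\end{thm}

\begin{proof}
Measure time in units of $B/\lambda$ and volume in units of $\sigma\sqrt B$. Then the $x_k$ are the levels, $\delta_k=\pi^{(k)}\sqrt B/\sigma$, and $L_k=(J^{(1)}+\ldots+J^{(k)})\sqrt B/\sigma$. We check the conditions of Theorems \ref{thmmain} and \ref{thmworst}. In this proof $N^{(k)}$ stays unscaled, and $c$ denotes positive constants independent of $B$ and $k$.

\smallskip
\emph{Conditions {\rm(A1)} and {\rm(A2)}.} The functional central limit theorem for renewal processes gives convergence to a standard Brownian motion. The unscaled arrival process $A$ satisfies
\[
\E\sup_{t\le T}|A(t)-\lambda t|^2\le cT,\qquad T\ge1 .
\]
This follows from Doob's inequality and Wald's identity for the centred sums of interarrival times, stopped on passing $T$. The first delay $t_1$ contributes a term of order $\E\min\{t_1,T\}^2\le T\,\E t_1$. The Poisson process satisfies the same bound, and (A1) follows.

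Given $A$, the arrivals of class $k$ minus $\pi^{(k)}A$ form a martingale. By Doob's inequality, the scaled fluctuation satisfies $\E v_k^2\le c\pi^{(k)}$. So the $v_k$ are uniformly integrable, and $\E v_k/\delta_k\le c(\pi^{(k)}B)^{-1/2}\to0$. This gives (A2).

\smallskip
\emph{Condition {\rm(A3)}.} Let $x_k<-M$ with $M$ large. Fix an arrival of class $k$, and number the earlier arrivals backwards from it. Let $\xi_i$ be the indicator that arrival $i$ has class at most $k$, minus $C$ times the number of service points between it and the next arrival in time. The $\xi_i$ are independent and identically distributed, with mean $-d=\sigma x_k/\sqrt B$ and bounded variance. Put $\Sigma_i=\xi_1+\ldots+\xi_i$.

Suppose that the fixed unit is lost, and let arrival $i$ be the one that opened the current busy period of the first $k$ buffers. Then $\Sigma_i\ge N^{(k)}$, and at least $N^{(k)}$ of the arrivals $1,\ldots,i$ belong to class $k$. Kingman's bound $\E\sup_i\Sigma_i^+\le\operatorname{Var}\xi_1/(2d)$ \cite{Ki} and Markov's inequality give
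\begin{equation}\label{b1}
p^{(k)}\le\frac{c}{dN^{(k)}}\le\frac{c}{|x_k|\,\delta_k}.
\end{equation}
For a second bound let $m=\lfloor B|x_k|^{-2/3}\rfloor$. The maximal inequality for the reversed martingale $\Sigma_i/i$ gives
\[
\Prob\{\Sigma_i>0\text{ for some }i>m\}\le\frac{c}{d^2(m+1)} .
\]
Write $N=N^{(k)}\ge2$. The probability that at least $N$ of the arrivals $1,\ldots,m$ belong to class $k$ is at most $(m\pi^{(k)})^N/N!\le(\mathrm em/B)^N\le(\mathrm em/B)^2$. Hence
\begin{equation}\label{b2}
p^{(k)}\le c\,|x_k|^{-4/3}.
\end{equation}

We now sum $\delta_kp^{(k)}$ over the classes with $x_k<-M$. If $\delta_k>|x_k|$, then $|x_{k-1}|>2|x_k|$. By \eqref{b1}, these classes contribute at most a geometric series with sum $c/M$. For the other classes $|x_{k-1}|\le2|x_k|$. By \eqref{b2}, they contribute at most $c\int_M^\infty z^{-4/3}\,\dd z$. This proves (A3), and hence (i) and (ii).

\smallskip
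\emph{Condition \eqref{burst}.} Fix $h$ and $\varepsilon$, and let $n_0=\lfloor(1+\varepsilon/2)hB\rfloor$. By the variance bound, the expected number of arrivals beyond the first $n_0$ in the scaled interval $(0,h]$ is $O(1)$. Among the first $n_0$ arrivals, the number in class $k$ is binomial with mean at most $(1+\varepsilon/2)hN^{(k)}$. By Chernoff's bound, its expected excess over $(1+\varepsilon)hN^{(k)}$ is $O(\mathrm e^{-cN^{(k)}})$. Under the assumption of (iii) the total is $O(1)=o(\sqrt B)$. So Theorem \ref{thmworst} applies.
\end{proof}

\subsection{Particular case}
Take $\ell$ equally likely classes with buffers of size $N$, where $N\to\infty$ and $N/\ell\to0$. At $\rho=1$,
\[
J\sim\frac{\sigma}{\sqrt{2\mathrm e^{1+\gamma}\,\ell N}}=\frac{0.3213\ldots\,\sigma}{\sqrt{\ell N}} .
\]
In the limit, the lowest class loses the fraction $\Lambda'(0)=1-2(\pi\mathrm e^{1+\gamma})^{-1/2}=0.487\ldots$ of its units.

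\subsection{Minimization of the capacity}
The function \eqref{Lambda} is nondecreasing by Lemma \ref{lemdust}, and it tends to $0$ at $-\infty$ by \eqref{fluidbound}. It is real analytic and exceeds $x$. Hence it is an increasing bijection of $\mathbb R$ onto $(0,\infty)$.

\begin{cor}
Let $N^{(k)}=\lceil\pi^{(k)}B\rceil$, with $\min_kN^{(k)}\to\infty$ and $\max_kN^{(k)}=o(\sqrt B)$. Fix $\beta>0$. As $\mu$ varies, the infimum of the capacities $C\mu$ for which $J\le\beta\sigma/\sqrt B$ is
\[
\lambda\Bigl(1-\frac{\sigma\,\Lambda^{-1}(\beta)+o(1)}{\sqrt B}\Bigr).
\]
If also $\min_kN^{(k)}/\log(1+\ell)\to\infty$, the same expression gives the infimum of the capacities that meet this target under all non-idling disciplines.
\end{cor}

\begin{proof}
A Poisson process of smaller rate is a thinning of one of larger rate. So by (b), $J$ is nonincreasing in $\mu$ under strict priority. Apply parts (ii) and (iii) of Theorem \ref{thmGI} with $C\mu=\lambda(1-\sigma x/\sqrt B)$, for fixed $x$ on either side of $\Lambda^{-1}(\beta)$.
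\end{proof}

\section{Concluding remarks}\label{secconc}

We have found the heavy load losses of a priority system with separate, large, proportional buffers. When the classes are small, the answer is the single function $\Lambda$. Under \eqref{burst}, it is also the worst case over non-idling disciplines.

The results have three limitations. Proportionality of the buffers is used in \eqref{agree}, and we give no formula without it. Buffers of bounded size are not covered. Finally, the error in Theorem \ref{thmGI}(i) is additive. For a fixed set of classes it therefore hides the losses of order $1/B$, which belong to the classical one-dimensional theory.

\section*{APPENDIX A: Proof of Lemma \ref{lemcomp}}

The function $\Delta=\wt Q-Q=c+\wt V-V+R-\wt R$ has locally bounded variation. Where $\Delta<0$ we have $Q>0$ and $\wt Q<N$. So the measure $\dd\Delta$ is nonnegative on $\{\Delta<0\}$.

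Suppose that $\Delta(t)<0$, and let $s=\sup\{s'\le t:\Delta(s')\ge0\}$. If $\Delta(s)\ge0$, integrate $\dd\Delta$ over $(s,t]$. Otherwise $\Delta(s-)\ge0$, and we integrate over $[s,t]$. In both cases $\Delta(t)\ge0$, a contradiction. Thus $\Delta\ge0$.

The continuous part of $\dd\Delta$ does not charge a level set of $\Delta$, and a jump of $\Delta$ that ends at zero is negative. Hence $\dd\Delta\le0$ on $\{\Delta=0\}$. The measure $\dd\wt V$ is carried by $\{\wt Q=0\}\subset\{\Delta=0\}$, and $\dd\wt R$ vanishes on $\{\wt Q=0\}$. On that set, therefore, $\dd\wt V\le\dd V-\dd R\le\dd V$. \qed

\section*{APPENDIX B: Deriving \eqref{rlimit}, \eqref{Lambda} and \eqref{wBM}}

The function $t\mapsto\int_0^t\nu_y$ is continuous, and its Laplace--Stieltjes transform $\psi_y(q)/q$ is continuous in $y$. By the continuity theorem for Laplace transforms, $g$ is continuous.

Differentiation of $\kappa(\psi_y(q))-y\psi_y(q)=q$ gives, for $q>0$,
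\[
\partial_y\log\psi_y(q)=\partial_q\psi_y(q)=\int_0^\infty t\mathrm e^{-qt}\,\Pi_y(\dd t).\leqno(B.1)
\]
Put $P_y(t)=\Prob\{X(t)+yt>0\}$, and let $T_y$ be the inverse of $M_y$. Kendall's identity \cite[Corollary VII.3]{Be} states that
\[
t\,\Prob\{T_y(l)\in\dd t\}\,\dd l=l\,\Prob\{-X(t)-yt\in\dd l\}\,\dd t,\qquad l,t>0.
\]
Multiplying by $\mathrm e^{-qt}/l$ and integrating, we get
\[
\partial_q\log\psi_y(q)=\int_0^\infty\mathrm e^{-qt}(1-P_y(t))\,\dd t .\leqno(B.2)
\]
Integrate (B.1) over $y\in(a,x)$, differentiate in $q$, and compare with (B.2). By uniqueness of Laplace transforms,
\[
\int_a^x t^2\,\Pi_y(\dd t)\,\dd y=(P_x(t)-P_a(t))\,\dd t .
\]
By (B.1) and the definition of $g$,
\[
g(y)=\partial_y\log\psi_y(1)+\psi_y(0)+\int_0^\infty\bigl(\min\{t,1\}-t\mathrm e^{-t}\bigr)\,\Pi_y(\dd t).
\]
So for $a<\min\{0,x\}$,
\begin{multline*}
\int_a^xg(y)\,\dd y=\log\frac{\psi_x(1)}{\psi_a(1)}+\int_0^{x^+}\psi_y(0)\,\dd y\\
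+\int_0^\infty\frac{\min\{1,1/t\}-\mathrm e^{-t}}{t}\,(P_x(t)-P_a(t))\,\dd t .
\end{multline*}
The fraction in the last integral is positive and has integral $1+\gamma$. As $a\to-\infty$, we have $P_a(t)\to0$ and $|a|\psi_a(1)=1-\kappa(\psi_a(1))\to1$. This proves \eqref{rlimit}.

If $\kappa(\theta)=\theta^\alpha$, then $\psi_0(q)=q^{1/\alpha}$, and (B.2) gives $P_0(t)=1-1/\alpha$. The stated value of $\Lambda(0)$ follows from \eqref{r}.

For a standard Brownian motion, $\psi_y(q)=y+\sqrt{y^2+2q}$ and
\[
\nu_y(t)=2y\Phi(y\sqrt t)+\frac{2\varphi(y\sqrt t)}{\sqrt t},\qquad
g(y)=2y\Phi(y)+2\varphi(y)+\frac{2\Phi(y)-1}y .
\]
By \eqref{r}, $r(0)=2^{-1/2}\mathrm e^{-(1+\gamma)/2}$. Integration of $r'=-gr$ gives \eqref{Lambda}.

Finally, $w(a,\delta)$ is the value at $t=1$ of the function whose Laplace transform, for large $q$, is
\[
\frac1{q-\delta\psi_a(q)}=\frac1b\left[\frac1{\sqrt{a^2+2q}-(b+\delta)}-\frac1{\sqrt{a^2+2q}+a}\right],\qquad b=a+\delta .
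\]
The function $(\sqrt{a^2+2q}-\beta)^{-1}$ is the transform of
\[
\mathrm e^{-a^2t/2}\bigl[(2\pi t)^{-1/2}+\beta\,\mathrm e^{\beta^2t/2}\,\Phi(\beta\sqrt t)\bigr].
\]
Taking $\beta=b+\delta$ and $\beta=-a$ gives \eqref{wBM}.

\begin{thebibliography}{99}

\bibitem{Ab}\textsc{Abramov, V.M.} (2006). The effective bandwidth problem revisited. arXiv:math/0604182.

\bibitem{ABKR}\textsc{Atar, R., Biswas, A., Kaspi, H. and Ramanan, K.} (2018). A Skorokhod map on measure-valued paths with applications to priority queues. \emph{The Annals of Applied Probability}, 28: 418--481.

\bibitem{AS}\textsc{Atar, R. and Shifrin, M.} (2014). An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic. \emph{Stochastic Systems}, 4: 556--603.

\bibitem{APP}\textsc{Avram, F., Palmowski, Z. and Pistorius, M.R.} (2007). On the optimal dividend problem for a spectrally negative L\'evy process. \emph{The Annals of Applied Probability}, 17: 156--180.

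\bibitem{BW}\textsc{Berger, A.W. and Whitt, W.} (1998). Effective bandwidths with priorities. \emph{IEEE/ACM Transactions on Networking}, 6: 447--460.

\bibitem{Be}\textsc{Bertoin, J.} (1996). \emph{L\'evy Processes}. Cambridge University Press, Cambridge.

\bibitem{CD}\textsc{\c{C}inlar, E. and Disney, R.L.} (1967). Stream of overflows from a finite queue. \emph{Operations Research}, 15: 131--134.

\bibitem{DDR}\textsc{Debicki, K., Dieker, A.B. and Rolski, T.} (2007). Quasi-product forms for L\'evy-driven fluid networks. \emph{Mathematics of Operations Research}, 32: 629--647.

\bibitem{EM}\textsc{Elwalid, A.I. and Mitra, D.} (1995). Analysis, approximations and admission control of a multi-service multiplexing system with priorities. \emph{Proc. IEEE INFOCOM'95}, 463--472.

\bibitem{Ki}\textsc{Kingman, J.F.C.} (1962). Some inequalities for the queue $GI/G/1$. \emph{Biometrika}, 49: 315--324.

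\bibitem{KKSS}\textsc{Konstantopoulos, T., Kyprianou, A.E., Salminen, P. and Sirvi\"o, M.} (2008). Analysis of stochastic fluid queues driven by local-time processes. \emph{Advances in Applied Probability}, 40: 1072--1103.

\bibitem{KLRS}\textsc{Kruk, L., Lehoczky, J., Ramanan, K. and Shreve, S.} (2007). An explicit formula for the Skorokhod map on $[0,a]$. \emph{The Annals of Probability}, 35: 1740--1768.

\bibitem{MNS}\textsc{Mannersalo, P., Norros, I. and Salminen, P.} (2004). A storage process with local time input. \emph{Queueing Systems}, 46: 557--577.

\bibitem{Ne}\textsc{Newell, G.F.} (1984). \emph{The $M/M/\infty$ Service System with Ranked Servers in Heavy Traffic}. Springer, Berlin.

\bibitem{STC}\textsc{Sparaggis, P.D., Towsley, D. and Cassandras, C.G.} (1993). Extremal properties of the shortest/longest non-full queue policies in finite-capacity systems with state-dependent service rates. \emph{Journal of Applied Probability}, 30: 223--236.

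\bibitem{Ta}\textsc{Tak\'acs, L.} (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. John Wiley, New York.

\bibitem{WB}\textsc{Wasserman, K.M. and Bambos, N.} (1996). Optimal server allocation to parallel queues with finite-capacity buffers. \emph{Probability in the Engineering and Informational Sciences}, 10: 279--285.

\bibitem{W71}\textsc{Whitt, W.} (1971). Weak convergence theorems for priority queues: preemptive-resume discipline. \emph{Journal of Applied Probability}, 8: 74--94.

\bibitem{W02}\textsc{Whitt, W.} (2002). \emph{Stochastic-Process Limits}. Springer, New York.

\bibitem{W04}\textsc{Whitt, W.} (2004). Heavy-traffic limits for loss proportions in single-server queues. \emph{Queueing Systems}, 46: 507--536.

\end{thebibliography}
\end{document}
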